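# Multi-Player Bandits: The Price of Trekking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ players who have ranked $K$ arms, sit on distinct arms, and must move to the best $N$ of them. They do not know $N$ and detect one another only through collisions. This is the trekking phase of Hanawal and Darak, whose analysis charges it $O(K^2)$ regret per player. We determine the minimax regret per player, including its leading constant. It is $(1+o(1))\log_2\log_2K$ if only the ranking is known, and $(1+o(1))\log_2\log_2\log_2K$ if the means are known. A single formula covers every intermediate accuracy. The upper bounds are attained by a deterministic algorithm that always settles in $O(\log^3K)$ rounds. The lower bounds allow shared randomness and arbitrary signalling through collisions.

## I. Introduction

In a multi-player bandit, several players choose among the same arms, and players who choose the same arm receive nothing. The model describes radios that share channels without a controller. Such radios usually do not know how many of them are present, and hence how many of the best channels they should fill.

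The Static Trekking (ST) algorithm of Hanawal and Darak [1] avoids estimating this number. A learning phase leaves the players on distinct arms with a common ranking. In the trekking phase, each player then climbs the ranking until she meets another player. We ask what the best possible trekking phase costs, and whether it helps to know the means as well as their order.

Logarithms are in base 2, and $L=\log\log K$. Suppose that each mean is publicly known to lie in an interval of length $\epsilon\in[0,1]$. Define $\lambda=\lambda(\epsilon)\ge1$ by
$$2^{-\lambda}+2^{-\epsilon\lambda}=1,\qquad\lambda(0)=\infty .$$
We prove that the minimax regret per player is
$$\boxed{\rho(K,\epsilon)=(1+o(1))\left(\frac{\log\log K}{\lambda(\epsilon)}+\log\log\log K\right)}\tag{1}$$
as $K\to\infty$, uniformly in $\epsilon$. The contributions are the following.

- We give the Fast Trekking (FT) algorithm. With the ranking alone, its regret is at most $(1+o(1))N\log\log N$ as $N\to\infty$, whatever the number of arms. A variant has $O(N)$ expected collisions and $O(N\log K)$ regret.
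- We adapt FT to estimates of the means and obtain the upper bound in (1).
- We prove the matching lower bound for all algorithms.

### A. Related Work

The two trekking routines of [1] take at most $(K^2-(N-1)^2)/2+1$ and $(N-1)(K-1)+1$ rounds. Musical Chairs [2] estimates $N$ before seating the players. The rank assignment of Boursier and Perchet [3] takes $2K$ rounds, and so performs trekking with regret $O(NK)$. We use their method of sending bits by collisions. Later initialization routines are surveyed in [4].

Trekking is a form of adaptive tight renaming. Alistarh et al. [5] solve that problem in shared memory using sorting networks. A layer of comparators can be simulated by one round of play, so their idea gives $O(\log K)$ rounds and $O(N\log K)$ regret here. This is the best regret bound that we can derive directly from earlier work.

Our search for the scale of $N$ draws on several known ideas. Willard [6] uses binary search on $\log N$ to select one station on a channel, and Gilbert et al. [7] guide such a search by a code. Those works seek one successful transmission, whereas we must fill exactly the best $N$ arms. Our scans with doubly exponential precision come from the pricing algorithm of Kleinberg and Leighton [8], and their lower bound inspires part of ours. The number $\lambda$ is Shannon's capacity for two symbols of costs $1$ and $\epsilon$ [9].

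**Organization of the paper:** Section II defines the problem. Section III presents FT, and Section IV adapts it to estimates. Section V gives the lower bound and Section VI concludes. Proofs are collected in the appendix.

## II. Problem Setup

There are $K\ge16$ arms with rewards in $[0,1]$ and means $\mu_1\ge\dots\ge\mu_K$. This order is known. An unknown number $N\le K$ of players start together and run the same algorithm. In each round, a player plays an arm and observes her reward and whether she collided.

The starting arms are distinct and otherwise uniformly random, and each player knows only her own. The learning phase of ST produces this distribution once the players are orthogonal. Indeed, in the frame that rotates with sequential hopping, its dynamics treat all arms alike.

Let $I_{p,t}$ be the arm of player $p$ in round $t$, and let $\eta_{p,t}$ indicate a collision. The expected regret and number of collisions are
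$$R=\mathbb E\sum_{t\ge1}\Big(\sum_{k\le N}\mu_k-\sum_p\mu_{I_{p,t}}(1-\eta_{p,t})\Big),\qquad C=\mathbb E\sum_{t\ge1}\sum_p\eta_{p,t}.$$

The players are given $K$, $\epsilon$ and a common nonincreasing table $\nu\in[0,1]^K$ with $|\mu_k-\nu_k|\le\epsilon/2$ for all $k$. We define $\rho(K,\epsilon)$ as the infimum over algorithms of the supremum of $R/N$ over $\nu$, the reward distributions and $N$. For $\epsilon=1$ the table $\nu\equiv1/2$ is always valid, so this case amounts to knowing only the ranking.

## III. Fast Trekking Algorithm

### A. FT Algorithm

FT has a search phase, which brings most players to arms of index comparable to $N$, and a packing phase, which fills the gaps.

Let $J=\lfloor\log K\rfloor-1$. Divide the arms into *blocks*
$$B_j=[2^j,2^{j+1})\quad(0\le j<J),\qquad B_J=[2^J,K].$$
In the analysis, $s$ denotes the index with $N\in B_s$, so $2^s\le N<2^{s+2}$.

A *search tree* is a full binary tree with leaves $0,\dots,J$ from left to right. *Node $j$* is the internal node that separates leaves $j$ and $j+1$. Let $D(j)$ be one plus the depth of leaf $j$. The inputs of FT are a search tree and integer *release times* satisfying
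$$\tau(j)\ge D(j),\qquad|\tau(j+1)-\tau(j)|\le c.\tag{2}$$

> **Subroutine: Search** (for the player who starts on arm $x$)
> 1. If $x\ge2^J$, play $x$ in round 1 and reserve it.
> 2. If $x<2^J$, play $x+2^J$ in round 1. Reserve that arm if there is no collision. Otherwise reserve $x$ and stop.
> 3. Descend the tree, one node per round. At node $j$, play the arm of $B_j$ congruent to $x$ modulo $2^j$. After a collision, turn right. Otherwise reserve this arm and turn left.

The last arm that a player reserves is her *home*. After the search, she plays her home unless told otherwise.

A set of arms is *packed* if the homes in it are its first arms, in order of index. Every subset of a packed set is packed. The next subroutine acts on two disjoint packed sets known to all players.

> **Subroutine: Pour$(U,V)$**
> 1. The *head* is the player whose home is the first arm of $U$. If she exists, she finds the numbers $u,v$ of homes in $U,V$ by binary search. A collision tells her that the probed arm is a home.
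> 2. Let $u'$ be the number of arms of $U$ among the first $u+v$ arms of $U\cup V$. For $1\le a\le u-u'$, *mover $a$* is the player on arm number $u'+a$ of $U$. Her *target* is arm number $v+a$ of $V$.
> 3. The head sends $(u,v)$ to mover 1, if that player exists and is not the head. In steps $e=0,1,\dots$, each mover $a\le2^e$ forwards it to mover $a+2^e$, if any. Every message begins with a 1. A sender transmits 1 by playing the receiver's home, and 0 by staying home.
> 4. Each mover takes her target as her new home.

All steps are padded to lengths that depend only on $|U\cup V|$. To *merge* $U$ and $V$, run Pour$(U,V)$ and then Pour$(V,U)$.

Packing proceeds in *levels* $\ell=1,4,16,\dots$, ending with the first level greater than $J$. The *cuts* of level $\ell$ are the positive odd multiples of $\ell$. They divide the block indices into *windows*
$$[0,\ell),\ [\ell,3\ell),\ [3\ell,5\ell),\dots$$
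In a window with lowest index $b\ge\ell$, the *groups* are the residue classes of its arms modulo $2^{b-\ell}$. All arms of the first window form one group.

At level 1, the *pieces* are the single arms. At level $\ell\ge4$, put $h=\ell/4$. The pieces are then the residue classes modulo $2^{j-h}$ within $B_j$, for $j\ge h$. The remaining arms form the set $Z=\bigcup_{j<h}B_j$.

Each window has a *task*. In all its groups in parallel, the pieces are merged along a fixed balanced binary tree. In the first window of a level $\ell\ge4$, the union of the pieces is then poured into $Z$.

A level-1 task starts once round $\tau(j)$ is over for every $j$ in its window. Any other task starts once all overlapping tasks of the previous level have ended. This schedule is known in advance, and simultaneous tasks use disjoint arms. After the last task, every player locks on her home.

### B. Analysis of FT Algorithm

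Packing takes many rounds, but almost all players soon spend them undisturbed on optimal arms.

**Proposition 1.** *Assume (2), and suppose that every path in the search tree has at most $m$ right turns. From every start, FT locks the players on the top $N$ arms within $\max_j\tau(j)+O(\log^3K)$ rounds. The expected regret after round $\tau(s)$ is $O_c(N)$, and*
$$R\le N\big(\tau(s)+O_c(1)\big),\qquad C\le N\big(\min\{\tau(s),m\}+O_c(1)\big).$$

**Theorem 1.** *Let $L_N=\log\log(4N)$. Using only the ranking, FT can achieve either of the following for all $N\le K$, with absolute constants:*

*(a) $R$ and $C$ are at most $N(L_N+2\log L_N+O(1))$;*

*(b) $C=O(N)$ and $R=O(N\log K)$.*

*In both cases the players always settle within $O(\log^3K)$ rounds.*

### C. Performance Comparison with the ST Algorithm

**Regret comparison:** Theorem 1(a) replaces the $O(NK^2)$ trekking term of [1] by a term independent of $K$. It also improves the bounds $O(NK)$ and $O(N\log K)$ that follow from [3] and [5]. The regret of the learning phase is unchanged.

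**Collision comparison:** The trekking phase of [1] is charged $4N$ collisions. Theorem 1(b) keeps this order in expectation, with a larger constant, and reduces the settling time from $O(K^2)$ to $O(\log^3K)$.

## IV. Fast Trekking with Estimates of the Means

When the means are roughly known, the two outcomes of a probe have different costs. A collision may cost 1. A collision-free probe in a region where $\nu$ is nearly flat costs about $\epsilon$. The search should therefore take longer and collide less.

A long search is expensive, however, if $\nu$ drops sharply near arm $N$. We build a tree that reaches the leaves near every sharp drop early, and we release their blocks early.

**Theorem 2.** *With a search tree and release times computed from $K$, $\epsilon$ and $\nu$, FT satisfies*
$$R\le(1+o(1))\,N\,(L/\lambda+\log L)$$
*as $K\to\infty$, uniformly in $\epsilon$, $\nu$, $\mu$ and $N$.*

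## V. Lower Bound

**Theorem 3.** *For every $K$ and $\epsilon$ there is a table $\nu$ such that every algorithm, even with shared randomness, has*
$$R\ge(1-o(1))\,N\,(L/\lambda+\log L)$$
*for some $N$ and some strictly decreasing means consistent with $\nu$. The $o(1)$ term is uniform in $\epsilon$. This regret is incurred in the first $\log K$ rounds, with either deterministic or Bernoulli rewards.*

Theorems 2 and 3 give (1). For example, $\lambda(1/2)=2\log\frac{1+\sqrt5}2$, so $\rho(K,1/2)/L$ tends to approximately $0.72$.

**Remark:** The growth in (1) is due to not knowing $N$. Suppose that the players are told an index $\hat s$ within $O(1)$ of $s$. The proof of Theorem 1(a), with weights proportional to $2^{-|j-\hat s|}$, then gives $R=O(N)$.

## VI. Conclusions and Future Directions

The worst-case price of trekking is a double logarithm per player when the arms are ranked, and a triple logarithm when their means are known. Formula (1) describes the whole transition.

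The results are asymptotic, and we have not optimized the constants in the packing phase. Theorem 2 uses a common table of estimates, and we do not know whether private estimates suffice. It is also open whether optimal regret is compatible with settling in $O(\log K)$ rounds.

## Appendix

### Proof of Proposition 1

We use four lemmas. For a player who is still searching, "home" means the home that her search will produce.

**Lemma 1.** *The search produces distinct homes. A home in $B_j$ is congruent to its owner's starting arm modulo $2^j$. If $B_i$ contains the home of a given player, then for integers $d\ge1$,*
$$\Pr(i\ge s+d)\le8\cdot2^{-d},\qquad\Pr(i\le s-d)\le2\cdot2^{-d}.$$

**Proof:** The reservations made in round 1 are distinct. A block $B_j$ with $j<J$ is probed in only one round, that of node $j$. This round is at most $D(j)\le\tau(j)$, so no task interferes. Players who stopped in round 1 are then at home. Hence all homes are distinct. The congruence holds by construction.

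A player who reaches leaf $i$ has her home in $B_i$. If $i\ge1$, she collided at node $i-1$, so another starting arm is congruent to hers modulo $2^{i-1}$. If she stopped in round 1, the same holds modulo $2^J$.

Thus $i\ge j\ge1$ requires another starting arm congruent to hers modulo $2^{j-1}$. At most $(K-1)/2^{j-1}$ other arms qualify, so the probability is at most $N/2^{j-1}<2^{s+3-j}$. The second bound follows from symmetry between the players, because blocks $0,\dots,s-d$ contain fewer than $2^{s-d+1}$ arms. ∎

**Lemma 2.** *A level-$\ell$ task takes $O(\ell^3)$ rounds and leaves its groups packed. Only heads and movers leave home, and they stay within their groups. Homes never increase.*

**Proof:** In Pour$(U,V)$, only the head probes in step 1, and simultaneous messages have distinct receivers who stay home. All feedback is therefore read correctly. The duration is $O(\log^2|U\cup V|)$.

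If $u\ge u'$, the pour leaves the players on the first $u+v$ arms of $U\cup V$. Each mover comes from outside these arms, so her home decreases. If $u<u'$, nobody moves and Pour$(V,U)$ packs the union. If all of $V$ precedes $U$, then $u\ge u'$, so one pour suffices for $Z$.

At level 1 the pieces are packed. At a later level, each piece is a subset of a group of the previous level, and $Z$ is such a group. They are packed by induction. Each group is a union of pieces and possibly $Z$, and has at most $2^{3\ell+1}$ arms. It therefore needs $O(\ell)$ layers of merges, each lasting $O(\ell^2)$ rounds. ∎

A window has at most $2\ell$ blocks. By (2) and induction on the level, a level-$\ell$ task whose window contains $j$ ends by round $\tau(j)+O_c(\ell^3)$. So there is $c'=c'(c)$ such that, by round
$$T_\ell=\tau(s)+c'\ell^3,$$
every task of level at most $4\ell$ whose window meets $[s-\ell,s]$ has ended.

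Let $M_t$ be the number of homes greater than $N$ in round $t$. It equals the number of arms in $[N]$ that are not homes, and it never increases.

**Lemma 3.** *If $\ell$ is a power of 4 and $t>T_\ell$, then $\mathbb EM_t\le12N2^{-\ell/2}$.*

**Proof:** If the last level is at most $4\ell$, then $M_t=0$. Otherwise, note that the cuts of levels $\ell$ and $4\ell$ are odd and even multiples of $\ell$, respectively. One of these levels, say $\ell^*$, therefore has no cut at distance less than $\ell/2$ from $s$. Let $[b,b')$ be its window containing $s$. We count the homes greater than $N$ at the end of that task.

By Lemma 1, the expected number of homes in blocks $b'$ and above is at most $8N2^{-\ell/2}$. If $b=0$, the window is a packed initial segment of the arms and contributes nothing. Suppose that $b\ge\ell^*$, so that $b\le s-\ell/2$, and put $q=2^{b-\ell^*}$.

Every home in the window is congruent to its owner's starting arm modulo $q$. This holds after the search by Lemma 1. Any earlier task of that player had a level $\ell'\le\ell^*/4$ and a window containing an index at least $b$. The lowest index of that window exceeds $b-2\ell'$. Its modulus is thus a power of two exceeding $2^{b-3\ell'}$, and so is a multiple of $q$.

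Let $n_a$ count the starting arms congruent to $a$ modulo $q$. The group of residue $a$ is packed and has at most $n_a$ homes. At least $(N-2^b)/q-1$ of its arms lie in $[N]$. The window therefore contributes at most
$$\sum_a(n_a-N/q)^++2^b+q .$$
Each $n_a$ is hypergeometric, with $\operatorname{Var}n_a\le\mathbb En_a\le N/q+1$. Hence $\mathbb E(n_a-N/q)^+\le1+\sqrt{\mathbb En_a}$. By Cauchy–Schwarz, the expected contribution is at most
$$\sqrt{qN}+2q+2^b\le4N2^{-\ell/2},$$
where we used $q\le N2^{-\ell}$ and $2^b\le N2^{-\ell/2}$. ∎

Let $W_t$ count the players who collide or play outside $[N]$ in round $t$. It bounds both the regret and the number of collisions in that round.

**Lemma 4.** *If $\ell$ is a power of 4 and $t>T_\ell$, then $W_t\le7M_t+6N2^{-\ell}$.*

**Proof:** We count the players who are away from home. At most $M_t$ players have homes greater than $N$, and at most $2^{s-\ell}$ have homes in blocks below $s-\ell$. Any other absent player is a head or a mover in a task of level greater than $4\ell$.

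Such a head lives on the first arm of a piece with $h\ge\ell$. Her home is therefore among the first $2^{j-\ell}$ arms of some $B_j$ with $j\le s$. There are at most $2^{s+1-\ell}$ such arms.

Every mover has a home greater than $N$ or a target in $[N]$. Targets are distinct and are not homes, so there are at most $2M_t$ movers.

In total, at most $3M_t+3N2^{-\ell}$ players are away. Each disturbs at most one player who is at home. Thus $W_t\le M_t+2(3M_t+3N2^{-\ell})$. ∎

**Proof of Proposition 1:** The last task packs $[K]$, so Lemma 2 gives the settling time. By Lemmas 3 and 4,
$$\sum_{t>\tau(s)}\mathbb EW_t\le c'N+\sum_{\ell=1,4,16,\dots}c'(4\ell)^3\cdot90N2^{-\ell/2}=O_c(N).$$
Each earlier round contributes at most $N$.

For the bound involving $m$, take a player whose search gives her a home in $B_i$. Up to round $\tau(i)$ she collides at most $m+2$ times: in round 1, at right turns, and once at home if she stopped in round 1. By Lemma 1,
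$$\mathbb E(\tau(s)-\tau(i))^+\le c\,\mathbb E|i-s|\le10c.\tag{3}$$
Her expected number of collisions up to round $\tau(s)$ is therefore at most $m+2+10c$. ∎

### Proof of Theorem 1

(a) We use the following result of Gilbert and Moore [10]. For positive weights $p_0,\dots,p_J$ with sum at most 1, there is a search tree in which leaf $j$ has depth at most $\lceil\log(1/p_j)\rceil+1$.

Take $p_j=\alpha/((j+2)\log^2(j+2))$, where $\alpha$ normalizes the infinite series. Let $\tau(j)=\lceil\log(1/p_j)\rceil+2$. Then (2) holds with an absolute constant. Since $s+2\le\log(4N)$, Proposition 1 gives the claim.

(b) Probe nodes $J-1,J-2,\dots$ until the first collision, and take $\tau\equiv J+1$. Apply Proposition 1 with $m=1$. ∎

### Proof of Theorem 2

Write $Y=L/\lambda$. For $\epsilon>0$ we have $2^{-\lambda}=1-2^{-\epsilon\lambda}\le\epsilon\lambda$, and hence
$$1/\epsilon\le\lambda2^\lambda\le2^{2\lambda}.\tag{4}$$

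**Lemma 5.** *There are integers $1\le r\le J$ and $m\ge0$ with*
$$(1-\epsilon)m+\epsilon r\le Y+2\log(Y+2)+6$$
*such that every interval of at most $J+1$ leaves has a search tree of depth at most $r$ with at most $m$ right turns per path.*

**Proof:** By Pascal's recurrence, such a tree exists for up to $\sum_{a\le m}\binom ra$ leaves. If $\epsilon=0$, take $(r,m)=(J,1)$.

Otherwise let $p=2^{-\lambda}$, $m_r=\lfloor(r+1)p\rfloor$ and $g_r=m_r+\epsilon(r-m_r)$. Since $m_r$ is a mode of the binomial distribution with parameters $r$ and $p$,
$$\binom r{m_r}2^{-\lambda g_r}\ge\frac1{r+1}.$$
We have $g_0=0$, and each increment of $g_r$ is $\epsilon$ or 1. Put $G=Y+2\log(Y+2)+4$ and take the first $r$ with $g_r\ge G$. Then $\epsilon r\le g_r\le G+1$, and (4) gives $r+1\le(G+2)2^{2\lambda}$. As $G+2\le4(Y+2)^2$,
$$\log\binom r{m_r}\ge\lambda(G-2)-\log(G+2)\ge L\ge\log(J+1).$$
If $r\le J$, use $(r,m_r)$. Otherwise use $(J,1)$, whose cost is at most $1+\epsilon r\le G+2$. ∎

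**Construction of the tree:** Fix $\gamma\in(0,1/2]$. Constants below may depend on $\gamma$. Let $v_j=\min_{k\in B_j}\nu_k$, and let $w_j=v_{j-1}-v_j$ for $1\le j\le J$. These drops are nonnegative and sum to at most 1. With $\Gamma=2+2/\gamma$, define
$$z_j=\frac1\Gamma\sum_{k=1}^j\sum_{i=1}^J\frac{w_i}{(1+|i-k|)^{1+\gamma}}.$$
Then $0=z_0\le\dots\le z_J<1$, and
$$v_i-v_j\le\Gamma(z_j-z_i)\qquad(i\le j).\tag{5}$$

Set $P_0=1$. While $P_a<r^2$, let
$$f_a=\big\lfloor\min\{P_a^{1-\gamma},\sqrt r\}\big\rfloor,\qquad P_{a+1}=(f_a+1)P_a.$$
Let $S$ be the first index with $P_S\ge r^2$. An *$a$-cell* is a maximal interval of leaves on which $\lfloor P_az_j\rfloor$ is constant. For $a<S$, it splits into at most $f_a+1$ cells of order $a+1$.

In stage $a<S$, the player probes the nodes between the subcells of her $a$-cell in decreasing order, stopping at the first collision. This selects her $(a+1)$-cell. In stage $S$, she runs the tree of Lemma 5 on her $S$-cell. Every stage $a\le S$ uses at most $P_a^{1-\gamma}$ probes, and $P_a$ at least doubles from one stage to the next.

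As long as $P_a^{1-\gamma}\le\sqrt r$, we have $P_{a+1}\ge P_a^{2-\gamma}$ and $P_a\le r\le2^L$. Afterwards at most four more scans are needed. Hence
$$S\le\frac{\log L}{\log(2-\gamma)}+6,\qquad\max_jD(j)\le r+O(\sqrt r).\tag{6}$$
Every path has at most $S+m$ right turns.

**Lemma 6.** *There is an integer $c=c(\gamma)$ such that $D(i)\le c(|i-j|+1/w_j)$ for every leaf $i$ and every $j$ with $w_j>0$.*

**Proof:** Put $d=|i-j|$ and $\sigma=d+1/w_j\ge d+1$. Suppose that the $a$-cell of $i$ has at least $d+2$ leaves. Choose consecutive leaves $u,\dots,u+d+1$ in it that include $i$. All are within $2d+1$ of $j$, so
$$\frac1{P_a}>z_{u+d+1}-z_u\ge\frac{(d+1)w_j}{\Gamma(2d+2)^{1+\gamma}}\ge\frac1{4\Gamma\sigma^{1+\gamma}}.$$
Thus $P_a^{1-\gamma}\le4\Gamma\sigma$. By geometric growth, all such stages together use $O(\sigma)$ probes. Once the cell has at most $d+1$ leaves, at most $d$ probes remain. ∎

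We choose $\tau(j)=\max_i\{D(i)-c|i-j|\}$. This satisfies (2) and $\tau(j)\le\max_iD(i)$. Lemma 6 gives $\tau(j)w_j\le c$, so
$$\tau(s)w_j\le c(1+|j-s|).\tag{7}$$

**Proof of Theorem 2:** By Proposition 1, it remains to bound the regret up to round $\tau(s)$. Let $\bar\mu$ and $\bar\nu$ be the averages of $\mu$ and $\nu$ over $[N]$. The regret in a round is the sum over players of the terms $\bar\mu-\mu_{I_{p,t}}(1-\eta_{p,t})$, each of which is at most 1.

Fix a player whose search gives her a home in $B_i$. Call a round $t\le\tau(s)$ *exceptional* if $t=1$, if $t>\tau(i)$, or if she collides. By (3) and the collision count preceding it, the expected number of exceptional rounds is at most $S+m+O(1)$.

In any other round she is alone on an arm of a block $B_j$ with $j\ge i$. Her term is then at most
$$\epsilon+(\bar\nu-v_s)+(v_s-v_i)^++(v_i-v_j).\tag{8}$$

**Regret due to probing:** The last term of (8) vanishes when she is at home. For a probe in stage $a$, the leaves $i$ and $j$ share an $a$-cell, so by (5) the term is at most $\Gamma/P_a$. Its total is at most $\Gamma\sum_aP_a^{-\gamma}=O(1)$.

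**Regret due to delayed packing:** At most a fraction $2^{j+1-s}$ of $[N]$ lies in blocks $0,\dots,j$. Together with Lemma 1, this gives
$$0\le\bar\nu-v_s\le\sum_{j\le s}2^{j+1-s}w_j,\qquad\mathbb E(v_s-v_i)^+\le\sum_{j>s}2^{s+3-j}w_j.$$
By (7), these two terms contribute $O(1)$ over all $\tau(s)$ rounds.

Combining the bounds, and then using (6), Lemma 5 and $\epsilon\sqrt r\le\sqrt{\epsilon r}$, we obtain
$$\frac RN\le\epsilon\tau(s)+(1-\epsilon)(S+m)+O(1)\le Y+\frac{\log L}{\log(2-\gamma)}+O\big(\sqrt{Y+1}\big).$$
The last term is $o(Y+\log L)$ uniformly in $\epsilon$. Letting $\gamma$ tend to zero sufficiently slowly with $K$ proves the theorem. ∎

### Proof of Theorem 3

Fix $\gamma\in(0,1/2)$ and let $K$ be large. All estimates below are uniform in $\epsilon$ and in the algorithm.

**The instances:** Put $Q=2^{\lceil2L\rceil}$ and $n=\lfloor\log K/\log Q\rfloor$, so that $n=2^{(1-o(1))L}$. Draw $i$ uniformly from $[n]$, and set $N=Q^i$ and
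$$\mu_k=1-\gamma\frac{\log k}{\log K}-(1-\gamma)\epsilon\,\mathbf 1\{k>N\}.$$
The table $\nu_k=1-\gamma\log k/\log K-(1-\gamma)\epsilon/2$ is valid for every $i$.

Write $g(k)=\lceil\log_Qk\rceil$, so that $k\le N$ exactly when $g(k)\le i$. In each of the first $n$ rounds, *charge* a player

- $1$ if she collides;
- $\epsilon+\gamma(g(k)-i-1)/(2n)$ if she is alone on an arm $k>N$;
- $0$ if she is alone on an arm $k\le N$.

The regret in a round equals
$$\sum_{k\le N}(\mu_k-\mu_N)+\sum_p\big(\mu_N-\mu_{I_{p,t}}(1-\eta_{p,t})\big).$$
The first sum covers all negative terms of the second. Also $\mu_N\ge1-\gamma$ and $\log Q/\log K\ge1/(2n)$. Hence the regret is at least $1-\gamma$ times the sum of the charges.

Let $X$ be the total charge of player 1, and put $\beta=(1-\gamma)(L/\lambda+\log L)\le2L$. We will show that $\Pr(X\le\beta)=o(1)$.

In any round, at most $N/Q$ players are alone on arms with $g(k)<i$. By symmetry, player 1 is among them in one of the first $n$ rounds with probability at most $n/Q=o(1)$. Call an execution *cheap* if this does not happen and $X\le\beta$.

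Let $\omega$ consist of her starting arm, her private coins and the shared coins. For Bernoulli rewards, include the uniform variables that generate her rewards. Then $\omega$ is independent of $i$.

**Lemma 7.** *For each $\omega$, only $o(n)$ values of $i$ admit a cheap execution.*

**Proof:** Let $\theta\le\infty$ be the first round in which player 1 is alone on an arm of $[N]$. Before $\theta$, she either collides or draws from an arm $k>N$, whose mean does not otherwise depend on $N$. Given $\omega$, her arm in each round $t\le\theta$ is therefore a fixed function of her earlier collision bits, the same for all $i$.

In a cheap execution with $\theta\le n$, her arm $k$ in round $\theta$ has $g(k)=i$. Thus her collision string before $\theta$ determines $i$.

Put $\kappa=\min\{\lambda,L/\sqrt{\log L}\}$ and $H=L^32^\kappa<n$. Every round up to $n$ that precedes $\theta$ is charged at least $\epsilon$. By (4), every cheap execution satisfies
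$$\theta\le1+\beta/\epsilon\le H\qquad\text{if }\kappa=\lambda.\tag{9}$$

**Case 1: $\lambda\le\sqrt L$.** Assign weight $2^{-\lambda}$ to a collision and $2^{-\epsilon\lambda}$ to its absence. The products of these weights, over all strings of a given length, sum to 1. The string before $\theta$ has weight at least $2^{-\lambda\beta}$ and, by (9), length less than $H$. The number of possible $i$ is at most
$$H2^{\lambda\beta}=2^{(1-\gamma+o(1))L}=o(n).$$

**Case 2: $\lambda>\sqrt L$.** Let $t_0=0$, $t_1=\lceil L^3\rceil$ and $t_{a+1}=t_a^2$ for $a\ge1$. Let $A$ be the largest index with $t_A\le2^\kappa$. Then
$$\log\kappa-O(\log\log L)\le A\le1+\log L.$$
Call a cheap execution *slow* if, for some $1\le a\le A$, we have $\theta>t_a$ and player 1 has fewer than $a$ collisions by round $t_a$.

*Slow executions.* Take the least such $a$. For each $b<a$, her $b$th collision occurs by round $t_b$, and she has no other collision up to round $t_a$. There are at most $t_1\cdots t_{a-1}=t_a/t_1$ such strings of length $t_a$.

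Fix one of them. It determines her arms in the rounds $(t_{a-1},t_a]$, of which there are at least $t_a/2$. In these rounds she is alone on arms greater than $N$. If $g^*$ is the least value of $g$ on these arms, then
$$0\le\frac{t_a}2\cdot\frac{\gamma(g^*-i-1)}{2n}\le\beta .$$
This leaves at most $1+4n\beta/(\gamma t_a)$ values of $i$. Summing over strings and over $a$, and using $t_a\le n$, gives at most
$$\frac{An(1+4\beta/\gamma)}{t_1}=o(n)$$
values.

*Other cheap executions.* We first check that $\theta\le H$. If $\kappa=\lambda$, this is (9). Otherwise $L/\lambda<\sqrt{\log L}$ and $A\ge\log L-O(\log\log L)$, so $\beta<A$. She then has fewer than $A$ collisions by round $t_A$. As the execution is not slow, $\theta\le t_A\le H$.

For $b\le A$, a $b$th collision that precedes $\theta$ must occur by round $t_b$, again because the execution is not slow. There are at most $\beta$ collisions before $\theta$. Specifying $\theta$ and the time or absence of each collision bounds the number of strings by
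$$H\cdot\prod_{b\le A}(t_b+1)\cdot H^{(\beta-A)^+}\le H^{3+(\beta-A)^+}.$$
Here we used $\prod_{b\le A}(t_b+1)=(t_A^2-1)/(t_1-1)\le H^2$.

For large $K$,
$$\beta-A\le(1-\gamma)L/\kappa+\log(L/\kappa).$$
Moreover $L/\kappa\ge\sqrt{\log L}\to\infty$ and $\log H=(1+o(1))\kappa$. The number of strings, and hence of values of $i$, is at most $2^{(1-\gamma+o(1))L}=o(n)$. ∎

**Proof of Theorem 3:** Lemma 7 and the independence of $\omega$ and $i$ show that a cheap execution has probability $o(1)$. Hence $\Pr(X\le\beta)=o(1)$, and $\mathbb E[X\mid i]\ge(1-o(1))\beta$ for some $i$. By symmetry between the players, this instance has
$$R/N\ge(1-o(1))(1-\gamma)^2(L/\lambda+\log L).$$
Only the first $n\le\log K$ rounds were charged. Letting $\gamma$ tend to zero sufficiently slowly completes the proof. ∎
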